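# Centered Queue Algorithm for Tracking Stochastic Non-smooth Minimizers with Order-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning and control, the function being minimized often changes while the algorithm runs. This paper considers $T$ convex functions on a set of diameter $D$, whose minimizers travel a total distance $P$ with $D\le P\le DT$. One stochastic subgradient of norm at most $G$ is observed per round. For *locally polyhedral* functions with a fixed slope of at most $G/8$, a centered queue algorithm has regret $O(P\log(2+DT/P))$. The subgradient algorithm has worst-case regret $\Omega(\sqrt{DPT})$ under every predetermined step size sequence. More generally, for every growth profile with slopes at most $G/8$, an explicit formula gives the minimax regret within universal constant factors, in every dimension. Finally, when minimizers are unique, one algorithm that knows only the feasible set, $G$ and $T$ attains this formula for all profiles and all $P$. This follows from an inequality for arbitrary bounded gradient sequences, which controls regret by the $L\log L$ norm of the algorithm's own tracking error.

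## I. Introduction

Stochastic subgradient algorithms are often run with a constant step size so that they can react to change. The step size sets a tradeoff. A small step gives an accurate steady state, but each change of the objective is then followed by a long and costly transient. This paper determines the best tradeoff that any algorithm can achieve.

Consider the sequence of problems
$$\min_{w\in\mathcal W}F_t(w),\qquad t\in\{0,1,\dots,T-1\},$$
where $\mathcal W$ is a compact convex set of diameter $D$ and each $F_t$ is convex, unknown, and possibly non-smooth. In round $t$ an algorithm plays $w_t\in\mathcal W$. An oracle then returns one unbiased stochastic subgradient $\hat g_t$ of $F_t$ at $w_t$, with $\|\hat g_t\|\le G$. No function values are observed. Performance is measured by the expectation of the *regret*
$$R=\sum_t\big[F_t(w_t)-F_t^*\big],$$
where $F_t^*$ is the minimum of $F_t$. The amount of change is measured by the total distance $P$ that the minimizers travel.

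For a fixed function, Supittayapornpong and Neely [1] analyze the transient and the steady state of a constant step size. They obtain $O(1/T)$ convergence under a locally polyhedral structure. They describe a general convex function by a profile $\eta(S)$, the least ratio of error to distance among points at distance $S$ from the optimal set. The methods in [2]–[4] converge faster on a fixed function by shrinking the step size, which gives up the ability to track.

For changing convex functions, regret of order $G\sqrt{D(D+P)T}$ is optimal without growth assumptions [5]–[7]. The work in [8] refines this, up to logarithms, by using the distances of the comparators from a fixed origin. For strongly convex and related losses, the order $T^{1/3}P^{2/3}$ is obtained in [9]–[11] up to logarithmic factors, with additional dimension factors in [9], [10]. Other models of drift are treated in [12], [13]. Locally polyhedral costs can be followed at a constant competitive ratio when each function is revealed *before* the decision [14]. To our knowledge, the optimal regret from stochastic subgradients was not known for the locally polyhedral structure or for a general profile.

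This paper proves that the minimax regret for a profile $\eta$ is, within universal constant factors,
$$\Gamma(T,P)=\inf_{\epsilon>0}\big[\epsilon T+G^2P\,\Lambda(\epsilon)\big],\qquad \Lambda(\epsilon)=\sup_{0<S\le D}\frac{S\log\big(2+S\eta(S)/\epsilon\big)}{\epsilon+S\eta(S)}.\tag{1}$$
This holds for every $\mathcal W$, every nondecreasing $\eta\le G/8$, and $D\le P\le DT$. Thus $G^2\Lambda(\epsilon)$ is the transient cost, per unit of movement, of a steady state error $\epsilon$. It is of order $1/\epsilon$ without growth, $1/\sqrt\epsilon$ under quadratic growth, and $\log(1/\epsilon)$ under the locally polyhedral structure.

When minimizers are unique, neither $\eta$ nor $P$ needs to be known. Given $\mathcal W$, $G$ and $T$, one algorithm guarantees
$$\sum_t\langle\hat g_t,w_t-u_t\rangle\le CG\sqrt{\Big(D+\sum_t\|u_{t+1}-u_t\|\Big)\sum_t e_t\log\Big(2+\frac{e_t}{\bar e}\Big)}\tag{2}$$
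for all vectors $\|\hat g_t\|\le G$ and all $u_t\in\mathcal W$. Here $e_t=\|w_t-u_t\|$, $\bar e$ is the mean of the $e_t$, and $C$ is universal. The last sum replaces the factor $DT$ of the classical bound by the actual tracking error, which any growth condition can then absorb. Inequality (2) also gives a bound for adversarial strongly convex losses with no logarithm, no dimension factor, and no knowledge of the curvature.

Section II presents the algorithm and its basic properties. Section III treats the locally polyhedral structure. Section IV proves the upper and lower bounds for a general profile. Section V proves (2), and Section VI concludes.

## II. Preliminaries

The set $\mathcal W$ lies in a Euclidean space of any finite dimension. Projection on a closed convex set $\mathcal U$ is denoted by $\Pi_{\mathcal U}$, and $s_+=\max[s,0]$. The symbol $\log$ has base 2. The letter $C$ denotes universal constants that may change from line to line.

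**Assumption 1.** The set $\mathcal W$ is compact and convex with diameter $D>0$. Each $F_t$ is continuous and convex on $\mathcal W$. It may depend on everything that occurs before the oracle answers in round $t$.

**Assumption 2.** It holds that $\|\hat g_t\|\le G$. Given $F_t$, $w_t$ and the past, the mean of $\hat g_t$ is a subgradient of $F_t$ at $w_t$.

Let $\mathcal W_t^*$ be the set of minimizers of $F_t$. A *window* is a set of $T$ consecutive rounds, and $\sum_t$ denotes a sum over the window under discussion. Sums of differences run over consecutive pairs inside the window. The *movement* in a window is the sum of the Hausdorff distances between consecutive sets $\mathcal W_t^*$.

Each term of $R$ is at most $GD$. If $u_t\in\mathcal W_t^*$ is determined before the oracle answers in round $t$, then
$$\mathbb E[R]\le\mathbb E\sum_t\langle\hat g_t,w_t-u_t\rangle.\tag{3}$$

### A. Centered Queues

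The algorithm has parameters $a\in(0,D]$ and $B\ge1$. For $r\ge0$ define
$$\ell(r)=\log(2+r/a),\qquad\sigma(r)=\min[1,\ell(r)/B],\qquad h(r)=r\sigma(r).$$
These functions are nondecreasing. The ratio $\sigma(r)/r$ is nonincreasing, because $\sigma$ is concave and positive. Since $\ell\ge1$ and $\ell(2^kr)\le\ell(r)+k$ for $k\ge0$,
$$\sigma(2^kr)\le(k+1)\sigma(r),\qquad h(2r)\le4h(r),\qquad h(r+r')\le4h(r)+4h(r').\tag{4}$$

There are $J=\lfloor\ell(D)\rfloor$ vector queues. Queue $j$ uses the constants
$$\theta_j=j/B,\qquad r_j=2^ja,\qquad\kappa_j=r_j/\sinh j.$$
The direction $Q/\|Q\|$ is taken to be $0$ when $Q=0$.

**Algorithm 1: Centered Queues**

Initialize $c_0\in\mathcal W$ and $Q_0^j=0$ for $j\in\{1,\dots,J\}$. In each round $t$:

1. Set $y_t^j=\kappa_j\sinh(\theta_j\|Q_t^j\|)\,Q_t^j/\|Q_t^j\|$ and $y_t=\sum_jy_t^j$. Propose $x_t=\Pi_{\mathcal W}[c_t+y_t]$.
2. Play $w_t=x_t$ and set $g_t=\hat g_t/G$.
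3. Let $\nu_t$ be the direction of $c_t+y_t-x_t$. Set $\tilde g_t=g_t+(-\langle g_t,\nu_t\rangle)_+\nu_t$.
4. Let $Q_{t+1}^j$ have the direction of $Q_t^j-\tilde g_t$ and the length $\min\big[B,(\|Q_t^j-\tilde g_t\|-4\theta_j)_+\big]$.
5. With $d_t=\|w_t-c_t\|$, set $c_{t+1}=c_t+\dfrac{\sigma(d_t)}{96B}(w_t-c_t)$.

The center $c_t$ is a weighted time average of $c_0$ and the played points, so it lies in $\mathcal W$. A persistent bias in the subgradients fills the queues, and the played point then leaves the center exponentially fast. The center follows, after which the queues can drain.

Several ingredients are known. A single queue is a capped form of the cumulative sum statistic in [15]. Its exponential output, and the addition of several outputs, follow the dynamic regret algorithm in [8]. Step 3 is the constraint reduction of [16], [17]. Centering at an average of iterates is used in [16] for a fixed comparator. The new elements are a center whose speed is matched to the queues, and the assignment of one distance scale to each queue.

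Section V feeds other points $w_t$ to the same updates. For this reason, the lemmas of this section allow *arbitrary* $w_t\in\mathcal W$ and *arbitrary* $\|g_t\|\le1$ in Step 2.

### B. Basic Results

Step 3 either leaves $g_t$ unchanged or removes its component along $\nu_t$. Hence $\|\tilde g_t\|\le1$ and $\langle\tilde g_t,\nu_t\rangle\ge0$. The projection gives $\langle\nu_t,x_t-u\rangle\ge0$ for all $u\in\mathcal W$. Together with non-expansiveness, this yields
$$\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-(u-c_t)\rangle\quad\forall u\in\mathcal W,\qquad\|x_t-c_t\|\le\|y_t\|.\tag{5}$$
Also, $\|Q_t^j\|\le B$ implies $\|y_t^j\|\le r_j$. Define
$$\Phi_j(Q)=\frac{\kappa_j}{\theta_j}\big[\cosh(\theta_j\|Q\|)-1\big],\qquad V_j(Q,z)=\Phi_j(Q)-\langle Q,z\rangle.$$

**Lemma 1.** For all $t$, $j$ and $\|z\|\le r_j$,
$$\langle\tilde g_t,y_t^j-z\rangle+\theta_j\|y_t^j\|\le V_j(Q_t^j,z)-V_j(Q_{t+1}^j,z)+\min[1,4\theta_j]\,\|z\|+3\theta_j\kappa_j.$$

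*Proof.* Drop the indices $j$ and $t$. If $\theta>1/4$, the queue is always zero, so $y=0$ and the claim follows from $\|\tilde g\|\le1$. Suppose $\theta\le1/4$. Split Step 4 into three moves.

i) *Arrival.* The vector $Q$ becomes $Q'=Q-\tilde g$. The gradient of $\Phi$ at $Q$ is $y$. The Hessian at a point of norm $s$ has norm at most $\kappa\theta\cosh(\theta s)$. On the segment from $Q$ to $Q'$ this is at most $\kappa\theta e^\theta\cosh(\theta\|Q\|)\le2\theta(\kappa+\|y\|)$. Therefore $V$ increases by at most
$$-\langle\tilde g,y-z\rangle+\theta(\kappa+\|y\|).$$

ii) *Service.* The length becomes $(\|Q'\|-4\theta)_+$. The linear part of $V$ increases by at most $4\theta\|z\|$. Note that $\|Q'\|-4\theta\ge\|Q\|-2$, and that $\sinh(\theta s_+)\ge(e^{\theta s}-1)/2$ for every real $s$. Hence $\Phi$ decreases by
$$\int_{\|Q'\|-4\theta}^{\|Q'\|}\kappa\sinh(\theta s_+)\,ds\ge2\theta\kappa\big(e^{-2\theta}e^{\theta\|Q\|}-1\big)\ge2\theta(\|y\|-\kappa).$$
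The last step uses $\kappa e^{\theta\|Q\|}\ge2\|y\|$ and $e^{-2\theta}\ge1/2$.

iii) *Overflow.* A length above $B$ is reduced to $B$. At lengths above $B$, the radial derivative of $V$ is at least $\kappa\sinh(\theta B)-\|z\|=r_j-\|z\|\ge0$. So $V$ does not increase.

Adding the three changes proves the lemma. ∎

**Lemma 2.** For every window and all vectors $\|z_t\|\le D$,
$$\sum_t\Big[\langle\tilde g_t,y_t-z_t\rangle+\frac{h(\|y_t\|)}6\Big]\le4\sum_th(\|z_t\|)+\frac{75aT}B+2B\sum_t\|z_{t+1}-z_t\|+6BD.$$

*Proof.* Let $\rho_j=r_1+\dots+r_j=(2^{j+1}-2)a$, with $\rho_0=0$. The choice of $J$ gives $D\le\rho_J\le2D+2a\le4D$. Split each vector $\|z\|\le D$ into the pieces
$$z^j=\min\big[r_j,(\|z\|-\rho_{j-1})_+\big]\,z/\|z\|.$$
Then $\sum_jz^j=z$, $\sum_j\|z^j\|=\|z\|$, and $\|z^j\|\le r_j$. Apply Lemma 1 with $z_t^j$ and sum over $j$ and $t$. Four sums must be bounded.

i) A piece $z^j$ is nonzero only if $\|z\|>\rho_{j-1}$, which means $j<\ell(\|z\|)$. Thus $\sum_j\min[1,4\theta_j]\|z^j\|\le4h(\|z\|)$.

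ii) Since $\sinh j\ge0.43e^j$, we have $\sum_{j\ge1}j2^j/\sinh j\le25$. Thus $3\sum_j\theta_j\kappa_j\le75a/B$.

iii) Let $s=\sum_j\|y_t^j\|$ and $k=\lfloor\ell(s/2)\rfloor\ge1$. The queues $j<k$ contribute at most $\rho_{k-1}\le s/2$ to $s$. Also $\ell(s)\le k+2\le3k$. Therefore
$$\sum_j\theta_j\|y_t^j\|\ge\frac{ks}{2B}\ge\frac{h(s)}6\ge\frac{h(\|y_t\|)}6.$$

iv) Because $0\le\Phi_j(Q_t^j)\le Br_j$ and $\|Q_t^j\|\le B$, the terms containing $V_j$ telescope to at most
$$B\rho_J+2BD+B\sum_t\sum_j\|z_{t+1}^j-z_t^j\|.$$
It remains to show that $\sum_j\|z^j-v^j\|\le2\|z-v\|$ whenever $\|v\|\le\|z\|\le D$. Let $q$ be the projection of $z$ on the ball of radius $\|v\|$ about the origin. Then $\sum_j\|z^j-q^j\|=\|z\|-\|v\|$ and $\sum_j\|q^j-v^j\|=\|q-v\|$. Each of these is at most $\|z-v\|$. ∎

### C. Drift of the Center

Fix a window and nonempty closed convex sets $\mathcal U_t\subseteq\mathcal W$. Let $H_t$ be the Hausdorff distance between $\mathcal U_t$ and $\mathcal U_{t+1}$. Define
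$$e_t=\operatorname{dist}(w_t,\mathcal U_t),\qquad K_t=\operatorname{dist}(c_t,\mathcal U_t),\qquad H=\sum_tH_t,$$
$$\mathcal E=\sum_th(e_t)+\frac{aT}B+B(D+H).$$

**Lemma 3.** It holds that
$$\sum_th(K_t)\le2^{-8}\sum_th(d_t)+48\sum_th(e_t)+384B(D+H).$$

*Proof.* Let $K_t'=\operatorname{dist}(c_{t+1},\mathcal U_t)$. The distance to $\mathcal U_t$ is convex, so Step 5 gives
$$96B(K_t-K_t')\ge\sigma(d_t)(K_t-e_t).$$
We claim that
$$\sigma(d_t)(K_t-e_t)\ge h(K_t)/4-h(e_t)-\sigma(d_t)e_t.$$
If $K_t\ge2e_t$, then $d_t\ge K_t-e_t\ge K_t/2$, so the left side is at least $h(K_t/2)\ge h(K_t)/4$. If $K_t<2e_t$, then $h(K_t)/4\le h(e_t)$, and the claim again holds.

Next, considering the cases $d_t\ge2^{10}e_t$ and $d_t<2^{10}e_t$ and using (4) gives
$$\sigma(d_t)e_t\le2^{-10}h(d_t)+11h(e_t).$$
Combining the three inequalities yields
$$h(K_t)\le384B(K_t-K_t')+48h(e_t)+2^{-8}h(d_t).$$
Finally, $K_{t+1}\le K_t'+H_t$ implies $\sum_t(K_t-K_t')\le D+H$. ∎

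**Lemma 4.** Let $C_0=6200$. There are points $u_t\in\mathcal U_t$, each determined by the sets and centers up to round $t$, such that
$$\sum_t\Big[\langle g_t,x_t-u_t\rangle+\frac{h(\|x_t-c_t\|)}6\Big]\le\frac18\sum_th(d_t)+C_0\mathcal E.$$

*Proof.* In the first round of the window, let $u_t=\Pi_{\mathcal U_t}[c_t]$. Given $u_t$, let $u'=\Pi_{\mathcal U_{t+1}}[u_t]$ and $z'=u'-c_{t+1}$. Set $u_{t+1}=u'$ if $\|z'\|\le2K_{t+1}$. Otherwise set $u_{t+1}=\Pi_{\mathcal U_{t+1}}[c_{t+1}]$. The vectors $z_t=u_t-c_t$ then satisfy $\|z_t\|\le\min[D,2K_t]$.

In the second case, non-expansiveness gives
$$\|z_{t+1}-z'\|\le\|z'\|\le2(\|z'\|-\|z_{t+1}\|).$$
In the first case the two outer expressions are both zero. Moreover, $\|z'-z_t\|\le H_t+h(d_t)/(96B)$. Hence in both cases
$$\|z_{t+1}-z_t\|\le3H_t+\frac{h(d_t)}{32B}+2(\|z_t\|-\|z_{t+1}\|).$$
By (4), (5) and Lemma 2, the left side of the present lemma is at most
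$$16\sum_th(K_t)+\frac1{16}\sum_th(d_t)+\frac{75aT}B+6BH+10BD.$$
Substituting Lemma 3 completes the proof. ∎

Algorithm 1 plays $w_t=x_t$, so $d_t=\|x_t-c_t\|$ and the $h(d_t)$ terms can be dropped. Take $\mathcal U_t=\mathcal W_t^*$ and use (3). Under Assumptions 1 and 2, every window with expected movement at most $P$ satisfies
$$\mathbb E[R]\le C_0G\Big[\frac1B\,\mathbb E\sum_te_t\,\ell(e_t)+\frac{aT}B+B(D+P)\Big].\tag{6}$$

## III. Locally Polyhedral Structure

This section imposes the structure of [1] on every function in the sequence.

**Assumption 3.** There is a constant $L\in(0,G]$ such that $F_t(w)-F_t^*\ge L\operatorname{dist}(w,\mathcal W_t^*)$ for all $t$ and all $w\in\mathcal W$.

### A. Predetermined Step Sizes

We first show that this structure does not remove the square root from the regret of the usual algorithm
$$w_{t+1}=\Pi_{\mathcal W}[w_t-\alpha_t\hat g_t].\tag{7}$$

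**Lemma 5.** Let $\mathcal W=[0,D]$, $0<L\le G/8$ and $D\le P\le DT$. For any deterministic step sizes $\alpha_t\ge0$, there is an instance satisfying Assumptions 1–3, with movement at most $P$, on which (7) has $\mathbb E[R]\ge L\sqrt{DPT}/64$.

*Proof.* Use the functions $Lw$ and $L(D-w)$, with oracle answers $\pm G$ of the correct mean. Step $t$ moves the iterate by at most $m_t=\min[G\alpha_t,D]$.

Let $\tau=\lfloor\sqrt{DT/P}\rfloor$ and form $n=\lfloor T/\tau\rfloor$ disjoint frames of $\tau$ consecutive rounds. Then $n\ge\frac12\sqrt{PT/D}$ and $n\ge N:=\lfloor P/D\rfloor$. Call a frame *slow* if the values $m_t$ of its $\tau-1$ interior steps sum to at most $D/4$.

i) Suppose at least $n/2$ frames are not slow. Use $F_t(w)=Lw$ throughout. Each answer is $-G$ with probability at least $3/8$, and in that event $w_{t+1}\ge m_t$. Hence $\mathbb E[R]\ge\frac{3L}8\cdot\frac n2\cdot\frac D4$, which suffices.

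ii) Otherwise, select $\lceil N/2\rceil$ slow frames. At the start of each, choose one of the two functions by a fair coin, and keep it until the next choice. The movement is at most $ND\le P$. With probability at least $1/2$, the iterate starts a selected frame at distance at least $D/2$ from the minimizer. It then stays at distance at least $D/4$ throughout that frame. So $\mathbb E[R]\ge\frac N2\cdot\frac\tau2\cdot\frac{LD}4\ge L\sqrt{DPT}/64$. ∎

### B. Tracking Rate

**Theorem 1.** Suppose Assumptions 1–3 hold. Fix $\epsilon\in(0,LD]$ and run Algorithm 1 with $a=\epsilon/L$ and $B=2C_0(G/L)\log(2+LD/\epsilon)$. Every window of $T$ rounds with expected movement at most $P$ satisfies
$$\mathbb E[R]\le\epsilon T+4C_0^2\,\frac{G^2}L(D+P)\log\Big(2+\frac{LD}\epsilon\Big).$$

*Proof.* We have $\ell(e_t)\le\log(2+LD/\epsilon)$ and $L\sum_te_t\le R$. So the first two terms of (6) contribute at most $\mathbb E[R]/2$ and $\epsilon T/2$. Rearranging gives the result. ∎

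If $D\le P\le L^2DT/G^2$, the choice $\epsilon=G^2P/(LT)$ gives
$$\mathbb E[R]\le C\,\frac{G^2P}L\log\Big(2+\frac{L^2DT}{G^2P}\Big).\tag{8}$$
For example, a bounded number of abrupt changes costs $O(\log T)$, compared with $\Omega(\sqrt T)$ in Lemma 5. The next section shows that the logarithm is necessary when $L\le G/8$.

## IV. General Convex Function

Assumption 3 is now replaced by an arbitrary profile.

**Assumption 4.** There is a nondecreasing $\eta:[0,D]\to[0,G]$ such that $F_t(w)-F_t^*\ge S\eta(S)$ for all $t$ and $w\in\mathcal W$, where $S=\operatorname{dist}(w,\mathcal W_t^*)$.

The choice $\eta=0$ imposes no restriction, and $\eta=L$ is Assumption 3. Recall $\Lambda$ and $\Gamma$ from (1). Since $1\le\log(2+s)\le1+s$ for $s\ge0$,
$$\frac D{\epsilon+D\eta(D)}\le\Lambda(\epsilon)\le\frac D\epsilon.\tag{9}$$

### A. Transient Cost

**Lemma 6.** Let $\eta$ be any nonnegative function, $\epsilon>0$, and $a=\epsilon\Lambda(\epsilon)$. For all $S\in[0,D]$,
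$$S\log(2+S/a)\le2\Lambda(\epsilon)\big[\epsilon+S\eta(S)\big].$$

*Proof.* Let $s=S\eta(S)/\epsilon$. The definition of $\Lambda$ gives $S\log(2+s)\le a(1+s)$. In particular $S/a\le1+s$, so $\log(2+S/a)\le\log(3+s)\le2\log(2+s)$. Multiplying by $S$ proves the lemma. ∎

**Theorem 2.** Suppose Assumptions 1, 2 and 4 hold. Fix $\epsilon\in(0,GD]$ and run Algorithm 1 with $a=\epsilon\Lambda(\epsilon)$ and $B=5C_0G\Lambda(\epsilon)$. Every window of $T$ rounds with expected movement at most $P$ satisfies
$$\mathbb E[R]\le\epsilon T+9C_0^2G^2(D+P)\Lambda(\epsilon).$$

*Proof.* By (9), $a\le D$ and $B\ge1$. Lemma 6 and Assumption 4 give $\sum_te_t\ell(e_t)\le2\Lambda(\epsilon)(\epsilon T+R)$. Then (6) becomes
$$\mathbb E[R]\le\tfrac25\mathbb E[R]+\tfrac35\epsilon T+5C_0^2G^2(D+P)\Lambda(\epsilon).$$
Rearranging gives the result. ∎

For $\epsilon>GD$, every algorithm has $R\le\epsilon T$. Hence regret $C\,\Gamma(T,P)$ is achievable whenever $P\ge D$. The algorithm is told neither where the window starts nor when the function changes.

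### B. Lower Bound

The next proof hides a short change in one of many frames, a device also used for switching bandits in [18]. The profile determines the size and duration of the change.

**Theorem 3.** Let $\mathcal W$ be any compact convex set of diameter $D>0$. Let $\eta:[0,D]\to[0,G/8]$ be nondecreasing, and let $D\le P\le DT$. Consider any algorithm, possibly randomized and aware of all these data. There is a fixed sequence of functions with unique minimizers and movement at most $P$, together with an oracle, such that Assumptions 1, 2 and 4 hold and
$$\mathbb E[R]\ge\Gamma(T,P)/40000.$$

*Proof.* By scaling, assume $G=1$.

*Choice of scale.* By (9), $0<\Gamma\le DT+P\le2DT$. Set $\epsilon=\Gamma/(2T)\le D$. The definition of $\Gamma$ gives $P\Lambda(\epsilon)\ge\epsilon T$, and (9) gives $\Lambda(\epsilon)\ge8/9$. Choose $\Delta\in(0,D]$ such that
$$\frac{\Delta\lambda}{\epsilon(1+s)}\ge\frac{\Lambda(\epsilon)}2,\qquad\text{where } s=\frac{\Delta\eta(\Delta)}\epsilon,\quad\lambda=\log(2+s).$$
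Since $\lambda\le1+s$, we have $\Delta/\epsilon\ge4/9$. Define $b=\eta(\Delta)+\epsilon/(18\Delta)$ and $m=b\Delta/2$. Then $0<b\le1/4$ and $b\Delta=\epsilon(s+1/18)$. It follows that
$$m\ge\frac{\epsilon(1+s)}{36},\qquad\frac P\Delta\cdot\frac\lambda{b^2}\ge\frac{P\Delta\lambda}{\epsilon^2(1+s)^2}\ge\frac T{2(1+s)}.\tag{10}$$

*Two functions.* Take a segment $\mathcal I=[p_0,p_1]\subseteq\mathcal W$ of length $\Delta/2$. Let $v$ be the unit vector from $p_0$ toward $p_1$. Define
$$F^0(w)=b\langle v,w-p_0\rangle+\tfrac12\operatorname{dist}(w,\mathcal I),\qquad F^1(w)=b\langle v,p_1-w\rangle+\tfrac12\operatorname{dist}(w,\mathcal I).$$
Then $F^0+F^1\ge m$ everywhere, and $F^i(p_i)=0$.

To check the growth, let $S=\|w-p_i\|$, $\delta=\operatorname{dist}(w,\mathcal I)$ and $\zeta=\|\Pi_{\mathcal I}[w]-p_i\|\le\Delta/2$. Then $S\le\zeta+\delta$ and $F^i(w)\ge b\zeta+\delta/4\ge bS$. So $p_i$ is the unique minimizer. If $S\le\Delta$, then $bS\ge S\eta(S)$. If $S>\Delta$, then $\delta\ge S/2$, and $F^i(w)\ge S/8\ge S\eta(S)$. Thus Assumption 4 holds.

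The oracle returns $\frac12\xi v$ plus one half of a fixed subgradient of $\operatorname{dist}(\cdot,\mathcal I)$ at $w$. Here $\xi\in\{-1,1\}$ is a fresh sign with mean $2b$ under $F^0$ and $-2b$ under $F^1$. Assumption 2 holds, and only the signs carry information. Under $F^0$, the likelihood ratio of one sign has second moment
$$1+\frac{16b^2}{1-4b^2}\le2^{32b^2}.\tag{11}$$

*A random sequence.* Let $M=\lceil1+s\rceil$. If $M>T$, choose one of the two functions by a fair coin and keep it. The first round alone has expected cost at least $m/2\ge\epsilon T/72$, which suffices.

Now assume $M\le T$, and define
$$n=\lfloor T/M\rfloor,\qquad\tau=\min\Big[n,\Big\lceil\frac\lambda{32b^2}\Big\rceil\Big],\qquad N=\min\big[\lfloor P/\Delta\rfloor,\lfloor n/\tau\rfloor\big].$$
These are positive integers with $NM\tau\le T$. By (10),
$$N\tau\ge\min\Big[\frac n2,\frac{P\lambda}{64\Delta b^2}\Big]\ge\frac T{128(1+s)}.\tag{12}$$
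Form $N$ blocks, each consisting of $M$ frames of $\tau$ rounds. Independently for each block, draw an index $Y$. It equals $0$ with probability $1/2$ and each of $1,\dots,M$ with probability $1/(2M)$. If $Y\ge1$, use $F^1$ in frame $Y$ of that block. Use $F^0$ in all other rounds. The movement is at most $N\Delta\le P$.

*Cost of one block.* Condition on the algorithm's random seed and on all earlier blocks. Write $\mathbb E_k$ for the expectation given $Y=k$, and define
$$X_k=\frac1{m\tau}\sum_{t\in\text{frame }k}\min[F^0(w_t),m]\in[0,1].$$
The block costs at least $m\tau\sum_kX_k$ if $Y=0$. It costs at least $m\tau(1-X_k)$ if $Y=k$.

Among the signs that determine $X_k$, only $\tau-1$ have different laws under $Y=k$ and $Y=0$. By (11), their joint likelihood ratio has second moment at most $2^\lambda\le2M$. The Cauchy–Schwarz inequality gives
$$\mathbb E_k[X_k]\le\sqrt{2M\,\mathbb E_0[X_k]}\le\tfrac12+M\,\mathbb E_0[X_k].$$
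Therefore the expected cost of the block is at least
$$\frac{m\tau}{2M}\sum_{k=1}^M\big(M\,\mathbb E_0[X_k]+1-\mathbb E_k[X_k]\big)\ge\frac{m\tau}4.$$

Summing over the blocks and using (10) and (12) gives $\mathbb E[R]\ge\epsilon T/18432=\Gamma/36864$. Some realization of the random sequence attains this bound. ∎

### C. Minimax Regret

**Corollary 1.** Suppose $\eta\le G/8$ and $D\le P\le DT$. Over instances that satisfy Assumptions 1, 2 and 4 and have movement at most $P$, the minimax expected regret lies between $\Gamma(T,P)/C$ and $C\,\Gamma(T,P)$. In particular it has the following orders, where the last two rows also require $P\le\eta(D)^2DT/G^2$.

| Growth $S\eta(S)$ | Minimax regret |
|---|---|
| $0$ | $G\sqrt{DPT}$ |
| $LS$ | $(G^2P/L)\log\big(2+L^2DT/(G^2P)\big)$ |
| $\mu S^p$, $p>1$ | $\big(G^{2p}P^pT^{p-1}/\mu\big)^{1/(2p-1)}$, with constants depending on $p$ |

*Proof.* The first statement combines Theorems 2 and 3. If $\eta=0$, then $\Lambda(\epsilon)=D/\epsilon$, which gives the first row.

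If $\eta=L$, the supremum in (1) is attained at $S=D$. With $q=L^2DT/(G^2P)\ge1$ and $s=LD/\epsilon$,
$$\Gamma=\frac{G^2P}L\inf_{s>0}\Big[\frac qs+\frac{s\log(2+s)}{1+s}\Big].$$
The choice $s=q$ gives the upper estimate. The bracket is at least $\sqrt q$ for $s\le\sqrt q$, and at least $\frac12\log(2+\sqrt q)$ otherwise. This gives the lower estimate.

For the last row,
$$\Lambda(\epsilon)=\mu^{-1/p}\epsilon^{1/p-1}\sup_{0<s\le\mu D^p/\epsilon}\frac{s^{1/p}\log(2+s)}{1+s}.$$
The supremum is bounded in terms of $p$, and it is at least $1/2$ when $\epsilon\le\mu D^p$. Let $\epsilon_*$ solve $\epsilon T=G^2P\mu^{-1/p}\epsilon^{1/p-1}$. The condition on $P$ gives $\epsilon_*\le\mu D^p$. Considering $\epsilon\ge\epsilon_*$ and $\epsilon<\epsilon_*$ shows that $\Gamma$ is of order $\epsilon_*T$. ∎

## V. Tracking without Tuning

The parameters in Theorem 2 depend on $\eta$, and the best $\epsilon$ depends on $P$. This section removes both dependencies for a known horizon $T$. Several copies of Algorithm 1 share one oracle call per round. They are combined by multiplicative weights with individual learning rates, as in [19], [20].

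**Algorithm 2: Combined Centered Queues**

For each pair $i=(k,m)$ of nonnegative integers with $2^k4^m\le T$, create a copy of Algorithm 1 with
$$B_i=2^m,\qquad a_i=\frac{2^k4^mD}T.$$
With $\sigma_i$ denoting its function $\sigma$, give this copy the rate and initial weight
$$\beta_i=\frac{\sigma_i(D)}{24D},\qquad p_0^i=2^{-k-3}\Big(\frac1{B_i}+\frac{a_i}D\Big).$$
In each round $t\in\{0,\dots,T-1\}$:

1. Collect the proposals $x_t^i$. Play $w_t=\sum_i\beta_ip_t^ix_t^i\big/\sum_i\beta_ip_t^i$.
2. With $g_t=\hat g_t/G$, set $p_{t+1}^i=p_t^i\big(1+\beta_i\langle g_t,w_t-x_t^i\rangle\big)$.
3. Run Steps 3–5 of every copy with the common $w_t$ and $g_t$.

There are $O(\log^2T)$ copies, each with $O(\log T)$ queues.

Fix any $u_0,\dots,u_{T-1}\in\mathcal W$ and use the notation of Section II-C with $\mathcal U_t=\{u_t\}$. Thus $e_t=\|w_t-u_t\|$ and $H=\sum_t\|u_{t+1}-u_t\|$.

**Lemma 7.** For all vectors $\|g_t\|\le1$ and every copy $i=(k,m)$,
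$$\sum_t\langle g_t,w_t-u_t\rangle\le C\Big[\sum_th_i(e_t)+B_i(2^kD+H)\Big].$$

*Proof.* The initial weights sum to at most $\frac28(2+\frac43)<1$. The choice of $w_t$ keeps their sum constant. They stay positive because $\beta_iD\le1/24$. Hence $p_T^i\le1$.

Drop the index $i$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ gives
$$\sum_t\langle g_t,w_t-x_t\rangle\le\frac{\ln(1/p_0)}\beta+\beta\sum_t\|w_t-x_t\|^2.$$
We have $\ln(1/p_0)\le3+k+\min[B,\ell(D)]$ and $\min[B,\ell(D)]=B\sigma(D)\ge1$. So the first term on the right is at most $24(4+k)BD\le96\cdot2^kBD$.

Since $\sigma(r)/r$ is nonincreasing, $\beta r^2\le h(r)/24$ for $r\le D$. By (4),
$$\beta\|w_t-x_t\|^2\le\tfrac16h(\|x_t-c_t\|)+\tfrac16h(d_t).$$
Adding Lemma 4 cancels the terms $h(\|x_t-c_t\|)$ and yields
$$\sum_t\langle g_t,w_t-u_t\rangle\le\sum_th(d_t)+C_0\mathcal E+96\cdot2^kBD.$$

Because $\mathcal U_t$ is a single point, $d_t\le K_t+e_t$. Then (4) and Lemma 3 give $\sum_th(d_t)\le2^{-6}\sum_th(d_t)+C\mathcal E$, so $\sum_th(d_t)\le C\mathcal E$. The identity $aT/B=2^kBD$ completes the proof. ∎

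Let $\bar e=\frac1T\sum_te_t$ and $Z=\sum_te_t\log(2+e_t/\bar e)$, with $Z=0$ if $\bar e=0$. For every $a>0$,
$$T\bar e\le Z\le aT+\sum_te_t\log(2+e_t/a).\tag{13}$$
The upper bound is immediate if $a\le\bar e$. If $a>\bar e>0$, it follows from $\log(2+e_t/\bar e)\le\log(2+e_t/a)+\log(a/\bar e)$ and $\bar e\log(a/\bar e)\le a$. Taking $a=D$ shows that $Z\le3DT$.

**Theorem 4.** Let $\mathcal W$ be compact and convex with diameter $D>0$. For all vectors $\|\hat g_t\|\le G$ and all $u_t\in\mathcal W$, Algorithm 2 satisfies
$$\sum_{t=0}^{T-1}\langle\hat g_t,w_t-u_t\rangle\le CG\sqrt{(D+H)Z}.$$

*Proof.* Let $k$ be the largest integer with $2^kD\le D+H$, and write $A=2^kD$. Then $H\le2A$. If $Z<3A$, the left side is at most $GT\bar e\le GZ\le G\sqrt{3AZ}$.

Otherwise, let $m\ge0$ be the largest integer with $4^mA\le Z/3$. Since $Z\le3DT$, the copy $(k,m)$ exists. Its parameters satisfy $aT=B^2A>Z/12$, so $a\ge\bar e/12$. Therefore $\ell(e_t)\le5\log(2+e_t/\bar e)$ and
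$$\sum_th(e_t)\le5Z/B\le60BA.$$
Lemma 7 now bounds the left side by $CGBA\le CG\sqrt{AZ}$. ∎

This proves (2). Since $Z\le3DT$, it contains the general convex bound of [7]. It also yields the optimal rate for every profile.

**Theorem 5.** Algorithm 2, given only $\mathcal W$, $G$ and $T$, has the following guarantees.

i) Suppose Assumptions 1, 2 and 4 hold and each $F_t$ has a unique minimizer. If the expected movement is at most $P$, where $P\ge D$, then
$$\mathbb E[R]\le C\,\Gamma(T,P).$$

ii) Suppose the $F_t$ are arbitrary $\mu$-strongly convex functions on $\mathcal W$, and $\hat g_t$ is an exact subgradient at $w_t$ of norm at most $G$. Then every sequence $u_t\in\mathcal W$ with path length $H$ satisfies
$$\sum_t\big[F_t(w_t)-F_t(u_t)\big]\le C\Big(\frac{G^4(D+H)^2T}\mu\Big)^{1/3}.$$

*Proof.* Fix $\epsilon>0$ and any nonnegative $\eta$. Inequality (13) with $a=\epsilon\Lambda(\epsilon)$ and Lemma 6 give
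$$Z\le\Lambda(\epsilon)\Big[3\epsilon T+2\sum_te_t\eta(e_t)\Big].$$
Theorem 4 and the arithmetic–geometric mean inequality then give
$$\sum_t\langle\hat g_t,w_t-u_t\rangle\le\frac35\epsilon T+\frac25\sum_te_t\eta(e_t)+CG^2(D+H)\Lambda(\epsilon).\tag{14}$$

For part i), let $u_t$ be the minimizer of $F_t$, so that $\sum_te_t\eta(e_t)\le R$. Take expectations in (14), apply (3), rearrange, and minimize over $\epsilon$.

For part ii), take $\eta(S)=\mu S/2$. Strong convexity gives
$$F_t(w_t)-F_t(u_t)\le\langle\hat g_t,w_t-u_t\rangle-e_t\eta(e_t).$$
The formula for $\Lambda$ in the proof of Corollary 1 gives $\Lambda(\epsilon)\le C/\sqrt{\mu\epsilon}$. By (14), the regret is at most $\epsilon T+CG^2(D+H)/\sqrt{\mu\epsilon}$. Minimizing over $\epsilon$ completes the proof. ∎

Part ii) removes the logarithmic and dimension factors in [9]–[11] when $H$ is at least of order $D$. Those bounds can be smaller when $H$ is much less than $D$.

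The logarithm inside $Z$ cannot be deleted. If Theorem 4 held with $\sum_te_t$ in place of $Z$, locally polyhedral functions with unique minimizers would have regret $O(G^2P/L)$ for all $T$. This contradicts Theorem 3 and the second row of Corollary 1.

## VI. Conclusion

This paper determines the cost of tracking convex minimizers from bounded stochastic subgradients. For movement $D\le P\le DT$ and any profile with slopes at most $G/8$, the minimax regret is given by (1) within universal constants. Under the locally polyhedral structure it is logarithmic in the horizon per unit of movement. With unique minimizers and a known horizon, one algorithm attains (1) without knowing the profile or the movement. The constants have not been optimized. The minimax regret for $P<D$, and tuning-free tracking of non-unique minimizers, are not settled here.
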